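# Two-Pass Soft Retrieval for Minimal Memorization in Knowledge-Augmented Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base (KB) can spare a model from memorizing its training data. Kang et al. (2023) formalized this with a bound of $O(\log K)$ per example for a KB of $K$ strings. Their analysis uses noiseless examples and random distractors, and it hides the KB from the learner, although their method retrieves during training. We determine how much memorization is needed when the learner retrieves with noisy examples from an arbitrary KB, which may be full of near-duplicates. Consider $N$ classes, with examples that are $\rho$-correlated copies of $d$-bit documents, and let $\delta=\log K/(\rho^2d)$. For KB sizes from polynomial to exponential, the optimal worst-case memorization per example is $\Theta(\delta^2\log N)$. A two-pass soft retrieval method attains this rate on every KB. Learners that keep only the top-ranked document have the strictly worse optimal rate $\Theta(\min\{\delta,\delta^2\log K\}\log N)$, however they process that document. Both rates are tight up to absolute constants.

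## 1 Introduction

Accurate learning can force a model to store irrelevant details of its training examples [2, 3]. Kang et al. [1] used this fact to motivate Knowledge-Augmented Reasoning Distillation (KARD), in which a small model is trained on a teacher's rationales together with documents retrieved by those rationales. They showed that, with a KB of $K$ strings at inference, it suffices to memorize an address of $O(\log K)$ bits per example.

That theorem leaves out KARD's retrieval *during training*, which could in principle remove memorization altogether. If every noisy example retrieves its clean source, the learner can keep the source and discard the example. Near-duplicates obstruct this. When many documents match almost equally well, the noise in the example decides which one is returned, so the retrieved document records that noise. Merging near-duplicates need not help, since a chain of small edits can connect documents from different classes. We therefore ask: *how much of a training example must still be memorized when the learner can retrieve from an arbitrary KB, and does retrieving the best match achieve this minimum?*

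The answer depends on the ratio $\delta=\log K/(\rho^2d)$ between the length of an address and the signal in a query. Retrieval recovers the source up to an $O(\delta)$ fraction of its bits. Hiding the remaining error with Gaussian noise gives memorization linear in $\delta$. We show that the optimum is quadratic.

Our contributions are the following.

- We give a retrieval method that memorizes $O(\delta^2\log N)$ nats per example on every KB, and we construct KBs on which no accurate learner does better.
- We determine the optimal rate for top-1 retrieval, which is larger by a factor of order $\min\{1/\delta,\log K\}$.
- We show that selecting a document close to the source has optimal memorization $\Theta(\log^3K/(\rho^2d)^2)$. This is a factor $\delta$ below the tight rate recently proved for unstructured selection [4].

## 2 Related Works

**Memorization.** Building on Bassily et al. [5], Brown et al. [2] measured memorization by the information that a model holds about its sample given the data distribution. Feldman, Kornowski and Lyu [3] derived lower bounds from strong data processing inequalities (SDPIs). Their results include an $\Omega(d)$ bound for identifying a Boolean cluster from one example at $\rho\asymp d^{-1/4}$. Feldman, Lyu and Talwar [4] used SDPIs with coefficient close to one to obtain tight bounds for estimation and selection. Our lower bounds follow their strategy. In their problems, the gap between the coefficient and one is inversely proportional to the signal. Ours is inverse quadratic, and we must also find the worst prior over all supports of size $K$.

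**Knowledge-Augmented Learning.** The closest result is Theorem 2 of Kang et al. [1]. Houliston et al. [6] compare the parameter counts needed for recall with and without an external tool. Neither work studies what a retrieved document reveals about a noisy query.

**Aggregation and Embeddings.** Our first pass is the Q-aggregation estimator of Dai, Rigollet and Zhang [7], specialized to vectors of equal norm. Calibrating Gaussian noise to the variance of an estimator is standard [4, 8]. Our second pass has the guarantee of the single-scale embeddings in [9, 10], as Section 6.2 explains. Comparing the edges of a cube with its global spread, as our lower bounds do, goes back to Enflo [11].

## 3 Motivation: Effect of Training-Time Retrieval on Memorization

### 3.1 Background and Problem Setting

In the noiseless prediction task of [1], an example is determined by the data distribution, an index and a length. It therefore contains at most $\log(Nd)$ nats of irrelevant information. To study examples with many irrelevant details, we use cluster labeling, the other task of [2], with the Boolean clusters of [3].

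Logarithms are natural, $d_H$ is Hamming distance, and $\|\cdot\|$ is the Euclidean norm. Fix $0<\rho\le1/2$ and $K\ge N\ge2$. A *noisy copy* of $c\in\{\pm1\}^d$ flips each bit independently with probability $(1-\rho)/2$.

An instance $P=(S,c_1,\dots,c_N)$ consists of a KB $S\subseteq\{\pm1\}^d$ with $|S|\le K$ and reference strings $c_j\in S$. It is drawn from a meta-distribution $q$. We call $q$ *admissible* if, with probability at least $0.99$, the references have pairwise distances at least $d/4$. The other documents are unrestricted.

The training set $X=(X_1,\dots,X_N)$ contains one noisy copy of each reference. A randomized learner outputs $M=\mathcal A(X,S)$. At test time, $Y$ is uniform in $[N]$ and $Z$ is a fresh noisy copy of $c_Y$. The learner and an inference algorithm $\varphi$ are *accurate* if $\Pr(\varphi(Z,M,S)\ne Y)\le0.1$. Define

$$
\mathrm{Mem}=\sup_{q\text{ admissible}}\ \inf_{(\mathcal A,\varphi)\text{ accurate}} I(X;M\mid P).
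$$

Let $\hat c_j$ be a document nearest to $X_j$, with ties broken uniformly at random. A *top-1 learner* is any randomized function of $(S,\hat c_1,\dots,\hat c_N)$. Restricting the infimum to these learners defines $\mathrm{Mem}^{\rm top}$.

We write

$$
s=\rho^2d,\qquad L=\log K,\qquad \delta=L/s.
$$

For a sufficiently large absolute constant $C_0$, we assume

$$
C_0\log(Ns)\le L\le s/C_0. \tag{1}
$$

All implicit constants are absolute.

### 3.2 Memorization with Training-Time Retrieval

**Theorem 1.** *Under (1),* $\mathrm{Mem}=\Theta(\delta^2N\log N)$. *One learner, which does not depend on $q$, attains the upper bound on every instance.*

**Theorem 2.** *Under (1), if $\rho\le1/30$, then* $\mathrm{Mem}^{\rm top}=\Theta(\min\{\delta,\delta^2L\}\,N\log N)$.

The same methods apply when the output must itself be a document.

**Theorem 3.** *Assume (1) with $N=2$. Given $S$ and one noisy copy $X$ of $c\in S$, an algorithm must output $M\in S$ with $d_H(M,c)\le d/10$ with probability at least $0.9$. In the worst case over laws of $(S,c)$, the least possible value of $I(X;M\mid S,c)$ is $\Theta(\delta^2L)$.*

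The upper bounds are proved in **Appendix A** and the lower bounds in **Appendix B**. Table 1 compares the rates with two simple baselines.

**Table 1: Memorization per example for $N=2$.**

| Learner | Rate | $K=s^{\Theta(1)}$ | $\log K=\sqrt s$ |
|---|---|---|---|
| Store an address, as in [1] | $O(L)$ | $\log s$ | $\sqrt s$ |
| Top-1 document plus Gaussian noise | $O(\delta)$ | $(\log s)/s$ | $1/\sqrt s$ |
| Best top-1 learner | $\Theta(\min\{\delta,\delta^2L\})$ | $(\log^3s)/s^2$ | $1/\sqrt s$ |
| **Two-pass retrieval (optimal)** | $\Theta(\delta^2)$ | $(\log^2s)/s^2$ | $1/s$ |

## 4 Two-Pass Soft Retrieval

We seek an estimate of the source whose variance is far smaller than the squared error of ordinary retrieval. Some bias is harmless, because bias is a function of $P$. Each example is processed separately, so in this section $X$ is one noisy copy of a fixed $c\in S$.

### 4.1 Retrieving by Projection

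Let $V=(X+\zeta)/\rho$, where $\zeta$ is uniform on $[-1,1]^d$. Then $\mathbb EV=c$ and $V$ has a density. The first pass is the Euclidean projection

$$
p(V)=\Pi_{\mathrm{conv}(S)}(2V).
$$

**Lemma 1.** *The error $\Delta=\|p(V)-c\|_1$ satisfies $\mathbb E\exp(\rho^2\Delta/64)\le K$.*

We then clean the result coordinatewise with the $C^1$ function

$$
\psi(t)=\begin{cases}\sin(\pi t),&|t|\le1/2,\\ \operatorname{sign}(t),&|t|>1/2.\end{cases}
$$

After cleaning, at most $2\Delta$ coordinates respond to an infinitesimal change in $V$, and $\mathbb E\Delta=O(\delta d)$.

### 4.2 Reranking with Entropy

The second pass limits the influence of each coordinate. For a query $y$, let $\lambda(y)$ be the distribution on $S$ that minimizes

$$
\frac\beta2\Big\|\sum_{a\in S}\lambda_a a-y\Big\|^2-H(\lambda),
$$

where $H$ is Shannon entropy. Put $g(y)=\sum_a\lambda_a(y)\,a$.

**Lemma 2.** *For every $S\subset\mathbb R^d$ with $|S|\le K$, the map $g$ is smooth and 1-Lipschitz. For all $c\in S$ and $y,v\in\mathbb R^d$,*

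$$
\|g(c)-c\|^2\le\frac{2L}{\beta},\qquad
\|\nabla g(y)v\|^2\le\frac\beta4\operatorname{Var}_{a\sim\lambda(y)}\langle a,v\rangle .
$$

*In particular, if $S\subseteq\{\pm1\}^d$, each column of $\nabla g$ has squared norm at most $\beta/4$.*

We take $\beta=3200L/d$ and $F=g(\psi(p(V)))$. Each pass contributes a factor $\delta$ to the variance:

$$
\mathbb E\|F-\mathbb EF\|^2=O(\delta^2d). \tag{2}
$$

The learner computes $F_j$ from each $X_j$ and stores $M_j=F_j+\sigma G_j$. Here the $G_j$ are independent standard Gaussian vectors and $\sigma^2=d/(200\log N)$.

### 4.3 Inference

Given $Z$, retrieve a nearest document $\hat z\in S$ and predict $\arg\max_j\langle M_j,\hat z\rangle$.

## 5 Hard Knowledge Bases

### 5.1 Setting

Both hard KBs are built from *modules*. A module is a set of strings, each divided into $n$ blocks of equal length, together with a distribution on that set. To sample from it, first draw

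$$
\omega=(u,b,t)\quad\text{uniformly from}\quad\{\pm1\}^n\times[n]\times\{0,\dots,T\}.
$$

Each block $i\ne b$ has the constant value $u_i$. Block $b$ changes gradually from the constant $u_b$ at $t=0$ to the constant $-u_b$ at $t=T$. Thus $\omega$ is a point on the cube edge from $u$ to $u^b$, where $u^b$ is $u$ with entry $b$ negated.

The KB consists of all concatenations of $k$ strings from the module, padded with $+1$ to length $d$. The references are independent, and each concatenates $k$ independent samples.

Let $c$ be a sample from the module and $X$ a noisy copy of it. The module has *ratio* $\Lambda$ if every randomized function $M$ of $X$ satisfies

$$
I(c;M)\le\Lambda\, I(X;M\mid c).
$$

It has *top-1 ratio* $\Lambda$ if this holds whenever $M$ depends on $X$ only through its top-1 string in the module.

**Lemma 3.** *Suppose $n\ge20$, $kn=\Omega(L)$, $|S|\le K$, and the padding has length at most $d/10$. Then the meta-distribution is admissible. If the module has ratio $\Lambda$, every accurate learner has $I(X;M\mid P)\ge0.4N\log N/\Lambda$. The same holds for top-1 learners with the top-1 ratio.*

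### 5.2 Spliced Documents

The first module consists of documents spliced together at a short random seam. Let $\gamma$ be a multiple of $n$ with $20\le n\le\gamma\le2^n$. Divide each block into $\gamma$ *cells*, each with at most $r=\lfloor1/(4\rho^2)\rfloor$ coordinates. Empty cells are allowed. Group the cells into *windows* of $n$ cells.

Put $w=\lceil2\sqrt n\rceil$ and $T=w\gamma/n$. At time $t=iw+j$, with $0\le j<w$, negate the first $i$ windows of block $b$. Then negate each cell of the next window independently with probability $\sin^2(\pi j/(2w))$. The module contains all strings that can arise.

**Lemma 4.** *This module has ratio $O(\gamma^2)$.*

Randomizing the seam lets a path cross $n$ cells in $O(\sqrt n)$ statistically overlapping steps. This saving removes a logarithmic loss from the lower bound.

### 5.3 Decoy Documents

The second module makes top-1 retrieval erase part of the source. Let $\rho\le1/30$ and $r=\lfloor1/(100\rho^2)\rfloor\ge9$. Each block has $T$ windows, each window has $m$ pairs of cells, and each cell has exactly $r$ coordinates.

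The sampled string $c_{u,b,t}$ negates the first $t$ windows of block $b$. We call these strings *clean*. For $t<T$, the module also contains a family $J_{u,b,t}$ of $2^m$ *decoys*. They agree with $c_{u,b,t}$ outside window $t+1$ of block $b$. Inside that window, each pair of cells is either $(+,-)$ or $(-,+)$.

**Lemma 5.** *Let $\kappa=25600$. If $n\ge20$, $T\le2^n$ and $m\ge\kappa n$, this module has top-1 ratio $O(nT^2)$.*

## 6 Discussion

### 6.1 Comparison to Unstructured Selection

Feldman, Lyu and Talwar [4] show that selecting an $\alpha$-optimal mean among $K$ coordinates from $n'$ samples has optimal memorization $\Theta(\log^2K/(n'\alpha^2))$. In retrieval, $s$ plays the role of $n'\alpha^2$, which suggests the rate $L^2/s$. Theorem 3 gives the smaller rate $L^3/s^2$. The improvement uses structure that their problem lacks: the candidates are known binary strings, and one of them generated the query.

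### 6.2 Comparison to Metric Embeddings

Suppose squared distances on $S\subset\mathbb R^d$ obey the triangle inequality. For $a,a'\in S$, the values $\langle x,a-a'\rangle$ with $x\in S$ then lie in an interval of length $\|a-a'\|^2$. Lemma 2 gives

$$
\|g(a)-g(a')\|\le\tfrac14\sqrt\beta\,\|a-a'\|^2.
$$

Take $\beta=32L/\tau$. Then $\sqrt\tau\,g$ is $\sqrt{2L}$-Lipschitz for the squared distance, and it separates pairs at squared distance at least $\tau$ by $\tau/2$. This is the known single-scale embedding theorem derived from the work of Arora, Rao and Vazirani [9, 10]. We have not seen this short derivation of it elsewhere.

### 6.3 Limitations

The upper bounds of Theorems 1 and 2 need only $L\le s/C_0$, but the lower bounds need $K$ to be large. To see why, join documents at distance at most $d/(20K)$ and store the connected component of $\hat c_j$. Components have diameter at most $d/20$. By (3) below, the stored component is that of $c_j$ except with probability $Ke^{-s/(40K)}$. Memorization is therefore superpolynomially small when $K\le s^{0.99}$. We do not determine the rate between this range and (1).

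Our lower bounds concern worst-case KBs and reference distributions. Theorem 2 concerns learners that discard the example after retrieving one document, whereas KARD's student also sees the example. We have not optimized constants, and we make no empirical claim about language models.

## 7 Conclusion

With retrieval during training, the optimal worst-case memorization per example is $\Theta\big((\log K/(\rho^2d))^2\log N\big)$. Chains of near-duplicates make this amount necessary, and two passes of soft retrieval attain it. Keeping only the best match loses a factor that no later processing can recover.

# Appendix

## A Upper Bounds

### A.1 Proof of Lemma 1

Write $V=c+\xi$ and $p=p(V)=\sum_a\lambda_aa$, a convex combination of documents. Since $p\in[-1,1]^d$,

$$
\Delta=\langle c,c-p\rangle=\sum_a2\lambda_ad_H(a,c).
$$

The projection inequality $\langle2V-p,c-p\rangle\le0$ reads $\|c-p\|^2+\Delta\le2\langle\xi,p-c\rangle$. Hence

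$$
\Delta\le4\langle\xi,p-c\rangle-\Delta\le\max_{a\in S}W_a,\qquad W_a:=4\langle\xi,a-c\rangle-2d_H(a,c).
$$

The $\xi_i$ are independent and centered, and each lies in an interval of length $4/\rho$. Hoeffding's lemma gives

$$
\mathbb Ee^{\theta W_a}\le\exp\big(d_H(a,c)(128\theta^2/\rho^2-2\theta)\big).
$$

The right side equals one at $\theta=\rho^2/64$. Summing over $a$ proves the lemma. ∎

### A.2 Proof of Lemma 2

The objective is strictly convex, and its minimizer has full support. At $y=c$, the point mass on $c$ has objective value zero. Thus $\frac\beta2\|g(c)-c\|^2\le H(\lambda(c))\le L$.

Let $\bar a(\theta)$ be the mean of the distribution on $S$ proportional to $e^{\langle a,\theta\rangle}$. Its Jacobian is the covariance $\Sigma$ of that distribution. By the first-order conditions, $z=g(y)$ if and only if $z=\bar a(\beta(y-z))$, and then $\lambda_a(y)\propto e^{\beta\langle a,y-z\rangle}$.

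Since $I+\beta\Sigma$ is invertible, the implicit function theorem shows that $g$ is smooth and

$$
\nabla g=(I+\beta\Sigma)^{-1}\beta\Sigma .
$$

This matrix is symmetric with eigenvalues in $[0,1]$. Finally, $x^2/(1+x)^2\le x/4$ for $x\ge0$, so $(\nabla g)^2\preceq\beta\Sigma/4$. ∎

### A.3 Upper Bounds in Theorems 1–3

By Hoeffding's inequality, a document at distance $D$ from $c$ is at least as close as $c$ to a noisy copy with probability at most $e^{-\rho^2D/2}$. The top-1 document therefore satisfies

$$
\Pr(d_H(\hat c,c)\ge t)\le Ke^{-\rho^2t/2}. \tag{3}
$$

**Variance.** Each $X_i+\zeta_i$ has density between $1/8$ and $3/8$ on $[-2,2]$. The uniform law on this interval satisfies the Poincaré inequality with constant $16/\pi^2$. Comparing densities, tensorizing and rescaling give

$$
\operatorname{Var}h(V)\le\frac{48}{\pi^2\rho^2}\,\mathbb E\|\nabla h(V)\|^2
$$

for every Lipschitz function $h$.

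The map $p$ is 2-Lipschitz, hence differentiable almost everywhere. At most $2\Delta$ coordinates have $c_ip_i<1/2$. On all other coordinates, $\psi(p_i)=c_i$ and $\psi'(p_i)=0$. Since $|\psi'|\le\pi$, Lemma 2 bounds the Frobenius norm by

$$
\|\nabla F\|_{\rm F}^2\le4\sum_i\psi'(p_i)^2\,\frac\beta4\le2\pi^2\beta\Delta .
$$

Lemma 1 and Jensen's inequality give $\mathbb E\Delta\le64L/\rho^2$. Applying the Poincaré inequality to each coordinate of $F$ yields

$$
\mathbb E\|F-\mathbb EF\|^2\le6144\,\beta L/\rho^4=O(\delta^2d),
$$

which is (2).

**Memorization.** Fix $P$. The pairs $(X_j,M_j)$ are independent. Comparing the law of $M_j$ given $F_j$ with $\mathcal N(\mathbb EF_j,\sigma^2I)$ gives

$$
I(X_j;M_j)\le I(F_j;M_j)\le\frac{\mathbb E\|F_j-\mathbb EF_j\|^2}{2\sigma^2}. \tag{4}
$$

The sum over $j$ is $O(\delta^2N\log N)$.

**Accuracy.** The count of coordinates above gives $\|\psi(p)-c\|^2\le8\Delta$. By Lemma 2, $\|F-c\|\le\sqrt{8\Delta}+\sqrt d/40$. Lemma 1 and (3) now show that

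$$
\|F_j-c_j\|\le\sqrt d/20\ \text{ for all }j,\qquad d_H(\hat z,c_Y)\le d/100,
$$

except with probability $(N+1)Ke^{-\Omega(s)}\le0.01$.

Suppose these bounds hold and the references are separated. Then $\langle c_Y,\hat z\rangle\ge0.98d$, while $\langle c_j,\hat z\rangle\le0.52d$ for $j\ne Y$. Hence $\langle F_Y-F_j,\hat z\rangle\ge0.36d$.

The Gaussian part of this difference of scores is independent and has variance $2\sigma^2d$. It reverses the comparison with probability at most $\exp(-0.36^2d/(4\sigma^2))\le N^{-6}$. The total error is at most $0.02+N^{-5}<0.1$. This proves the upper bound in Theorem 1.

**Top-1 learners.** Use $F=g(\hat c)$ instead, and let $D=d_H(\hat c,c)$. Lemma 2 gives

$$
\|g(\hat c)-g(c)\|^2\le\min\{4D,\beta D^2\}.
$$

By (3), $\mathbb ED=O(\delta d)$ and $\mathbb ED^2=O(\delta^2d^2)$. Thus $\mathbb E\|F-\mathbb EF\|^2=O(d\min\{\delta,\delta^2L\})$, and we apply (4). The accuracy proof is unchanged, because $\|F-c\|\le2\sqrt D+\sqrt d/40$.

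**Selection.** Use the two-pass $F$ with $\sigma^2=d/(64L)$, and output the $a\in S$ maximizing $\langle F+\sigma G,a\rangle$. By (2) and (4), memorization is $O(\delta^2L)$. If $\|F-c\|\le\sqrt d/20$ and $d_H(a,c)>d/10$, then

$$
\langle F,c-a\rangle\ge\tfrac12\|c-a\|^2-\tfrac{\sqrt d}{20}\|c-a\|\ge\tfrac{\sqrt d}4\|c-a\|.
$$

Such an $a$ beats $c$ with probability at most $e^{-d/(32\sigma^2)}=K^{-2}$. The total failure probability is at most $1/K+Ke^{-\Omega(s)}\le0.1$. ∎

## B Lower Bounds

### B.1 Preliminaries

For $\phi\ge0$ on a finite probability space, let $\operatorname{Ent}(\phi^2)=\mathbb E[\phi^2\log(\phi^2/\mathbb E\phi^2)]$. If $\pi_*$ is the smallest positive probability, then

$$
\operatorname{Var}\phi\le\mathbb E\big(\phi-\sqrt{\mathbb E\phi^2}\big)^2\le\operatorname{Ent}(\phi^2)\le\big(2+\log(1/\pi_*)\big)\operatorname{Var}\phi. \tag{5}
$$

The middle inequality follows from $\log x\ge1-1/x$. The last follows from Rothaus's inequality $\operatorname{Ent}(\phi^2)\le\operatorname{Ent}((\phi-\mathbb E\phi)^2)+2\operatorname{Var}\phi$ [12], together with $(\phi-\mathbb E\phi)^2\le\operatorname{Var}\phi/\pi_*$.

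We use two more classical results.

- **Gross [13].** For uniform $u\in\{\pm1\}^n$, we have $\operatorname{Ent}(\phi^2)\le\frac12\sum_b\mathbb E(\phi(u)-\phi(u^b))^2$.
- **Witsenhausen [14].** Suppose independent pairs $(U_i,U_i')$ each satisfy $\operatorname{Var}\mathbb E[h(U_i')\mid U_i]\le\eta\operatorname{Var}h(U_i')$ for all $h$. Then the pair of vectors $(U,U')$ satisfies the same inequality.

All variables we condition on below are finite, so the conditional laws of $M$ have densities with respect to a common measure $\nu$. Write $f_U\in L^2(\nu)$ for the square root of the density of $M$ given $U$. Then $I(U;M)=\int\operatorname{Ent}(f_U^2)\,d\nu$. Norms and variances of these functions are taken in $L^2(\nu)$, and the scalar inequalities above extend to them by integration.

**Lemma 6.** *Let $T\le2^n$ and let $\omega$ be as in Section 5.1. Suppose there are functions $h_u$ with $f_{u,b,0}=h_u$ and $f_{u,b,T}=h_{u^b}$ for all $u,b$. Then*

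$$
I(\omega;M)\le O(nT)\ \mathbb E_{u,b}\sum_{t<T}\|f_{u,b,t+1}-f_{u,b,t}\|^2 .
$$

*Proof.* Fix a value of $M$, so that $f$ and $h$ are scalar. Put $D=\mathbb E_{u,b}\max_t(f_{u,b,t}-h_u)^2$ and $\bar f(u)=(\mathbb E_{b,t}f_{u,b,t}^2)^{1/2}$. The chain rule gives

$$
\operatorname{Ent}(f^2)=\operatorname{Ent}_u(\bar f^2)+\mathbb E_u\operatorname{Ent}_{b,t}(f^2).
$$

By (5), the second term is at most $(2+\log(n(T+1)))D=O(nD)$.

For the first term, the triangle inequality gives $\mathbb E(\bar f(u)-h_u)^2\le D$. Taking $t=T$ gives $\mathbb E(h_u-h_{u^b})^2\le D$. Hence $\mathbb E_{u,b}(\bar f(u)-\bar f(u^b))^2\le9D$, and Gross's inequality bounds the first term by $9nD/2$.

Finally, $D\le T\,\mathbb E_{u,b}\sum_t(f_{u,b,t+1}-f_{u,b,t})^2$ by Cauchy–Schwarz. Integrating over $\nu$ completes the proof. ∎

Both modules satisfy the endpoint condition, since the string at an endpoint is determined by the corresponding cube vertex.

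### B.2 Proof of Lemma 3

**Separation.** Take two references $c,c'$ and condition on all their indices $b$. At least $k(n-2)\ge0.9kn$ blocks are selected in neither reference. On these blocks, $c$ and $c'$ are opposite independently with probability $1/2$. Each block has length at least $0.9d/(kn)$, so $0.4kn$ opposite blocks give distance at least $d/4$. Hoeffding's inequality yields

$$
\Pr(d_H(c,c')<d/4)\le e^{-kn/180}. \tag{6}
$$

A union bound and (1) give admissibility.

**Tensorization.** Let $c^i$ range over the $Nk$ independent module samples, and let $X^i$ be their noisy copies. Given the other samples $c^{-i}$, the output $M$ is a randomized function of $X^i$. Therefore

$$
I(P;M)\le\sum_iI(c^i;M\mid c^{-i})\le\Lambda\sum_iI(X^i;M\mid P)\le\Lambda\, I(X;M\mid P). \tag{7}
$$

The first step uses independence of the $c^i$, and the last uses independence of the $X^i$ given $P$.

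Since $S$ is a product, top-1 retrieval with uniform tie-breaking acts independently on its modules. Thus (7) also holds for top-1 learners with the top-1 ratio.

**Accuracy requires information.** The references are independent, so

$$
I(P;M)\ge\sum_jI(c_j;M)\ge N\,I(Z;M\mid Y).
$$

The label $Y$ is independent of $Z$, and it is also independent of $M$. Hence $I(Z;M\mid Y)$ is the relative entropy from the law of $(Y,Z,M)$ to the product of its three marginals. Prediction succeeds with probability at least $0.9$ under the former and exactly $1/N$ under the latter. By data processing,

$$
I(Z;M\mid Y)\ge0.9\log N-H(0.9,0.1)\ge0.4\log N.
$$

Combining this with (7) proves the lemma. ∎

### B.3 Proof of Lemma 4

Put $\varepsilon=I(X;M\mid c)$. Let $\tilde c\in\{\pm1\}^{n\gamma}$ list the cell values, including those of empty cells. Since $X$ depends on $\tilde c$ only through $c$, we have $\varepsilon=I(X;M\mid\tilde c)$.

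**Reduction to erasures.** The two possible laws of a noisy cell have Bhattacharyya coefficient at least $(1-\rho^2)^{r/2}$. Their total variation distance is therefore at most $\rho\sqrt r\le1/2$, so they share a mixture component of weight $1/2$.

We may thus generate $X$ from $\tilde X$, where $\tilde X$ erases each entry of $\tilde c$ independently with probability $1/2$. This gives a Markov chain $\omega\to\tilde c\to\tilde X\to X\to M$. Define

$$
\phi=f_{\tilde X},\qquad \bar\phi_\omega=\mathbb E[\phi\mid\omega],\qquad v_\omega=\operatorname{Var}(\phi\mid\omega).
$$

By (5) and data processing, $\mathbb E\operatorname{Var}(\phi\mid\tilde c)\le I(\tilde X;M\mid\tilde c)\le\varepsilon$.

Given $\omega$, the cells are independent. For one cell of any bias and any function $h$,

$$
\operatorname{Var}\mathbb E[h(\tilde X_i)\mid\tilde c_i]=\tfrac14\operatorname{Var}h(\tilde c_i)\le\tfrac12\operatorname{Var}h(\tilde X_i).
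$$

Witsenhausen's theorem and the law of total variance now give

$$
\mathbb Ev_\omega\le2\varepsilon. \tag{8}
$$

**Information given $\omega$.** At most $n$ cells are random given $\omega$, and each takes either value with probability at least $\sin^2(\pi/(2w))\ge w^{-2}$. Every possible $\tilde X$ therefore has conditional probability at least $2^{-n\gamma}w^{-2n}$. Since $w\le n\le\gamma$, equations (5) and (8) give

$$
I(\tilde X;M\mid\omega)=O(\gamma^2\varepsilon).
$$

**Information about $\omega$.** Let $\omega,\omega'$ be consecutive points on an edge. The corresponding laws of $\tilde c$ have Bhattacharyya coefficient

$$
\cos^n(\pi/(2w))\ge1-\pi^2/32>0.69.
$$

The overlap $\sum_x\min\{\pi(x),\pi'(x)\}$ of two laws is at least half the square of their Bhattacharyya coefficient, and a channel cannot decrease it. So the two laws of $\tilde X$ have overlap at least $1/5$. Summing

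$$
\|\bar\phi_\omega-\bar\phi_{\omega'}\|^2\le2\|\phi-\bar\phi_\omega\|^2+2\|\phi-\bar\phi_{\omega'}\|^2
$$

against their common part gives $\|\bar\phi_\omega-\bar\phi_{\omega'}\|^2\le10(v_\omega+v_{\omega'})$.

Pointwise, $f_\omega^2=\mathbb E[\phi^2\mid\omega]$ and $f_\omega\ge\bar\phi_\omega\ge0$. Hence $\|f_\omega-\bar\phi_\omega\|^2\le v_\omega$, and so

$$
\|f_\omega-f_{\omega'}\|^2\le33(v_\omega+v_{\omega'}).
$$

We have $T\le\gamma\le2^n$ and $nT^2\le9\gamma^2$. Lemma 6 and (8) give $I(\omega;M)=O(nT^2\varepsilon)=O(\gamma^2\varepsilon)$. Finally,

$$
I(c;M)\le I(\tilde X;M)=I(\omega;M)+I(\tilde X;M\mid\omega)=O(\gamma^2\varepsilon).\qquad∎
$$

### B.4 Lower Bounds in Theorems 1 and 3

Use the spliced module with blocks of length $\lfloor d/(kn)\rfloor$ and

$$
n=\lceil\log_2(1/\delta)\rceil+20,\qquad\gamma=n\Big\lceil\frac{48}{\delta n}\Big\rceil,\qquad k=\Big\lfloor\frac L{3n}\Big\rfloor .
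$$

By (1), $L\ge3n$, so $L/6\le kn\le L/3$. The padding is shorter than $kn\le d/10$. Also $48/\delta\le\gamma\le69/\delta\le2^n$.

Since $r\ge1/(8\rho^2)$, the block length is at most $6d/L\le\gamma r$, so the division into cells exists.

A string of the module is specified by $u$, one of the module's $\gamma$ windows, and the contents of that window. There are at most $2^n\gamma2^n\le8^n$ such strings. Thus $|S|\le8^{L/3}\le K$, and Lemmas 3 and 4 prove the lower bound in Theorem 1.

For Theorem 3, draw a single reference $c$ from this construction. By (6), every Hamming ball of radius $d/10$ contains $c$ with probability at most $e^{-kn/360}$. Data processing applied to the success event gives

$$
I(c;M)\ge0.9\,kn/360-\log2=\Omega(L).
$$

Applying (7) to the $k$ modules yields $I(X;M\mid c)=\Omega(\delta^2L)$. ∎

### B.5 Proof of Lemma 5

Fix a clean string $c$. Call a window $W$ *eligible* if the module contains decoys that agree with $c$ outside $W$. They then form a full family $J(c,W)$ of $2^m$ strings. Let $\mathcal E(c)$ be the set of eligible windows, which is nonempty.

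If $c=c_{u,b,t}$ with $0<t<T$, only the two windows adjacent to the sign change in block $b$ are eligible. If all blocks of $c$ are constant, an eligible window is first or last in its block, so $|\mathcal E(c)|\le2n$.

**Decoys win.** Let $\ell=2mr$ be the window length. In a window $W$, let $A_i,B_i$ count the unflipped bits in the two cells of pair $i$. Put

$$
R_W=\sum_i(A_i+B_i),\qquad Q_W=\sum_i\min\{A_i,B_i\}.
$$

Negating $c$ on $W$ loses $2R_W-\ell$ agreements with $X$, and this loss has mean $\rho\ell$. Replacing $c$ on $W$ by the best decoy pattern gains $\Gamma_W=\ell/2-2Q_W$ agreements, with

$$
\mathbb E\Gamma_W=m\big(\mathbb E|A_1-B_1|-\rho r\big).
$$

The centered variable $A_1-B_1$ has variance $v=r(1-\rho^2)/2\ge1$ and fourth moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\sqrt v/2\le\mathbb E|A_1-B_1|\le\sqrt v$. Since $\rho\sqrt r\le0.1$ and $r\ge9$, it follows that $3\rho r\le\mathbb E|A_1-B_1|\le r/4$. Therefore

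$$
\mathbb E\Gamma_W\ge\rho\ell,\qquad \mathbb EQ_W\ge3\ell/16 .
$$

Let $\mathcal G$ be the event that every window satisfies

$$
|Q_W-\mathbb EQ_W|\le\rho\ell/16\quad\text{and}\quad 2R_W-\ell\ge\rho\ell/2.
$$

We have $\rho^2\ell\ge m/100\ge256n$. The bounded differences inequality gives $\Pr(\mathcal G^c)\le3nTe^{-\rho^2\ell/128}\le0.01$.

On $\mathcal G$, all gains are positive and differ by at most $\rho\ell/4$, while negating a window loses at least $\rho\ell/2$. Every string of the module equals $\pm c$ on each window, apart from at most one decoy window. Hence the nearest strings are exactly the best decoys in those families $J(c,W)$ for which $W$ minimizes $Q_W$ over $\mathcal E(c)$.

**The winning window is often unique.** Let $\mathcal U$ be the event that this minimizer is unique. Given a noise pattern in $\mathcal G$, choose a minimizing window, and in each of its pairs choose a cell with the smaller count. These cells contain $Q_W\ge\ell/8$ unflipped bits.

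Flipping any one of those bits lowers $Q_W$ by one and produces a pattern in $\mathcal U$. The probability of the new pattern is at least one third of the original. Each pattern in $\mathcal U$ arises at most $\ell$ times, because the changed bit lies in its unique minimizing window. Thus

$$
\Pr(\mathcal U)\ge\Pr(\mathcal G)/24,\qquad\text{and so}\qquad\Pr(\mathcal G\cap\mathcal U)\ge0.03 .
$$

Let $W^*$ be the minimizer on $\mathcal G\cap\mathcal U$, and let $W^*=\bot$ otherwise. Given $c$, it is a function of $X$. Permuting the noise among eligible windows shows that $\Pr(W^*=W)\ge0.03/|\mathcal E(c)|$ for each eligible $W$.

Swapping the noise in the two cells of a pair preserves both the noise law and $W^*$. Hence, given $W^*=W$, the retrieved string is uniform on $J(c,W)$.

**From decoys to paths.** Let $f_J$ be the square root of the density of $M$ when the retrieved string is uniform on $J$. Let $\varepsilon(c)$ be the value of $I(X;M)$ for the fixed source $c$. Data processing and (5) give

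$$
\varepsilon(c)\ge I(W^*;M)\ge\frac{0.03}{|\mathcal E(c)|}\sum_{W\in\mathcal E(c)}\|f_{J(c,W)}-f_c\|^2. \tag{9}
$$

The consecutive strings $c_{u,b,t}$ and $c_{u,b,t+1}$ share the family $J=J_{u,b,t}$, and

$$
\|f_{u,b,t+1}-f_{u,b,t}\|^2\le2\|f_J-f_{u,b,t}\|^2+2\|f_J-f_{u,b,t+1}\|^2 .
$$

At an interior point of an edge, $|\mathcal E(c)|=2$, so (9) bounds each such term by $O(\varepsilon(c))$.

At an endpoint, the vertex ($u$ or $u^b$) is uniform and independent of $b$. Different values of $b$ use different eligible windows, and $|\mathcal E(c)|\le2n$. So (9) gives the same bound after averaging over $b$ with the vertex fixed. Consequently,

$$
\mathbb E_{u,b}\sum_{t<T}\|f_{u,b,t+1}-f_{u,b,t}\|^2\le O(T)\,I(X;M\mid c).
$$

Lemma 6 now yields $I(c;M)=I(\omega;M)\le O(nT^2)\,I(X;M\mid c)$. ∎

### B.6 Lower Bound in Theorem 2

Use the decoy module with

$$
n=\Big\lfloor\min\Big\{\frac1\delta,\frac L{3\kappa}\Big\}\Big\rfloor,\quad
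k=\Big\lfloor\frac L{3\kappa n}\Big\rfloor,\quad
T=\Big\lfloor\frac d{2\kappa kn^2r}\Big\rfloor,\quad
m=\Big\lfloor\frac d{2knTr}\Big\rfloor .
$$

By (1), $n\ge20$ and $L/(6\kappa)\le kn\le L/(3\kappa)$. Since $100s\le d/r\le200s$, we obtain

$$
1\le T\le\frac{600}{\delta n},\qquad\kappa n\le m\le2\kappa n .
$$

If $n=\lfloor1/\delta\rfloor$, then $T\le1200\le2^n$. Otherwise $n=\lfloor L/(3\kappa)\rfloor$, and $T\le600s\le2^n$ by (1).

The padding has length at most $d/m\le d/10$. The module has at most $2^nn(T+1)(2^m+1)\le e^{3\kappa n}$ strings, so $|S|\le K$. Lemmas 3 and 5 give

$$
\mathrm{Mem}^{\rm top}=\Omega\Big(\frac{N\log N}{nT^2}\Big)=\Omega(n\delta^2N\log N)=\Omega\big(\min\{\delta,\delta^2L\}\,N\log N\big).\qquad∎
$$
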